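# The worst-case length of proximal point sequences in finite dimensional normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For positive step sizes $(\gamma_n)$, let $\kappa$ be the supremum of the ratios between the $\ell^1$- and $\ell^2$-norms of their initial segments. We prove that in every finite dimensional normed space $X$, a bounded proximal point sequence of an accretive operator has length at most $C_X\kappa$ times its diameter. If $X$ contains a Euclidean plane, the order $\kappa$ is optimal for every choice of step sizes. If $\kappa=\infty$, there is a smooth monotone operator on the Euclidean plane, uniformly accretive at zero, whose nonconstant proximal sequences all have infinite length. Kohlenbach's rate of metastability for the boundedly compact case can be strengthened to a bound on the number of fluctuations, uniform in the space and the operator, exactly when $\kappa<\infty$.

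**Keywords:** Accretive operators, proximal point algorithm, finite length, fluctuations, metastability.

**Mathematics Subject Classification:** 47H06, 47J25, 03F10

## 1 Introduction

Kohlenbach [9] obtained a rate of metastability for the Proximal Point Algorithm (PPA) for accretive operators in uniformly convex spaces, when the closure of the domain is boundedly compact and the step sizes $\gamma_n$ are bounded away from zero. The Euclidean case is treated in [10]. Effective rates of convergence are not available in this generality. There are, however, intermediate forms of quantitative information: a bound on the number of $\varepsilon$-fluctuations (see [11]) and, stronger still, a bound on the length $\sum\|x_n-x_{n+1}\|$.

For subdifferentials of convex functions on Euclidean space, a length bound is known [4]. It holds because the iterates are self-contracted, a property which fails for general monotone operators. For these, the residual estimate of Brézis and Lions [1] bounds the length by a multiple of $\sum_n\gamma_n(\sum_{i\le n}\gamma_i^2)^{-1/2}$, but this series diverges whenever $\sum\gamma_n$ does.

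We show that the relevant quantity is
$$\kappa:=\sup_{n\ge1}\frac{\gamma_0+\dots+\gamma_{n-1}}{(\gamma_0^2+\dots+\gamma_{n-1}^2)^{1/2}}.$$
In every finite dimensional normed space $X$, the length is at most $C_X\kappa$ times the diameter (Theorem 7). Neither uniform convexity nor any regularity of the step sizes is assumed. Rotations of the Euclidean plane, known to be extremal for the residual with constant steps [7], give a matching lower bound for every step sequence (Proposition 8). For example, $\kappa=\sqrt N$ for $N$ equal steps, and $\kappa=\sqrt{(q+1)/(q-1)}$ for $\gamma_n=q^n$ with $q>1$. We also construct a single operator with trajectories of infinite length whenever $\kappa=\infty$, and determine the step sizes for which [9, Theorem 12] can be improved to a fluctuation bound. The constant $C_X$ is not made explicit, and our lower bounds concern only spaces containing a Euclidean plane.

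The upper bound uses the theorem of Stepanov and Teplitskaya [12] on self-contracted sequences, applied after adding one coordinate (see [5] for other relaxations of self-contractedness). It also uses the two-index inequality of Crandall–Liggett [3] and Kobayashi [8]. We read that inequality probabilistically, as Cominetti, Soto and Vaisman [2] did with a related recursion. These tools lead to the order $\kappa\log(2\kappa)$. Most of the work goes into removing the logarithm, by a recurrence and packing argument.

## 2 Main Results

Let $X$ be a real normed space and let $A\subseteq X\times X$ be accretive, i.e.
$$\|x-y\|\le\|x-y+\lambda(u-w)\|\qquad((x,u),(y,w)\in A,\ \lambda>0).$$
A finite or infinite sequence $(x_n)$ is *proximal*, with step sizes $\gamma_n>0$, if
$$u_n:=(x_n-x_{n+1})/\gamma_n\in Ax_{n+1}.$$
A range condition guarantees that such sequences exist, but our estimates do not need one. Put
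$$v_n:=\|u_n\|,\qquad t_n:=\sum_{i<n}\gamma_i,\qquad \sigma(s,m):=\Big(\sum_{s\le i<m}\gamma_i^2\Big)^{1/2}.$$
Thus $\kappa=\sup_{n\ge1} t_n/\sigma(0,n)\ge1$, where for $x_0,\dots,x_N$ the supremum is over $n\le N$. Accretivity gives
$$\|x_{n+1}-z\|\le\|x_n-z\|+\gamma_n\|w\|\qquad((z,w)\in A).\tag{1}$$
Taking $(z,w)=(x_n,u_{n-1})$ shows that $(v_n)$ is nonincreasing (cf. [9, Proposition 2]). If $0\in Ap$, the sequence has diameter at most $2\|x_0-p\|$.

Accretivity with $\lambda=\gamma_m\gamma_n/(\gamma_m+\gamma_n)$ gives the inequality of [3, 8]:
$$\|x_{m+1}-x_{n+1}\|\le\frac{\gamma_n}{\gamma_m+\gamma_n}\|x_m-x_{n+1}\|+\frac{\gamma_m}{\gamma_m+\gamma_n}\|x_{m+1}-x_n\|.\tag{2}$$
Let $W_n,W_n'$ be independent exponential random variables of mean 1. Let $Y$ be the Markov chain which waits in state $n+1$ for time $\gamma_nW_n$ and then moves to $n$. Define $Y'$ in the same way from $(W_n')$. The coefficients in (2) are the probabilities that $Y$, respectively $Y'$, moves next from $(m+1,n+1)$. Hence, until one chain reaches 0,
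$$\|x_Y-x_{Y'}\|\ \text{ is a submartingale and }\ t_Y-t_{Y'}\ \text{ is a martingale.}\tag{3}$$
There are only finitely many jumps, so optional stopping applies. The standard probabilistic facts used below can be found in [6]. We write
$$\zeta(s,m):=\sum_{s\le n<m}\gamma_n(W_n-W_n').$$

A *gauge* is a continuous, even, subadditive function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$. With $\rho^*(t):=\max_{[0,t]}\rho$ we have
$$\rho(h)\le(1+|h|/t)\rho^*(t)\qquad(t>0).\tag{4}$$

**Lemma 1.** *Let $s<m$ and $\sigma=\sigma(s,m)$. The density $f$ of $\zeta=\zeta(s,m)$ is at most $1/(2\sigma)$, and every gauge satisfies*
$$\rho^*(\sigma)/108\le\mathbb E\rho(\zeta)\le3\rho^*(\sigma).$$

**Proof:** The characteristic function of $\zeta$ is $\prod(1+\gamma_n^2t^2)^{-1}\le(1+\sigma^2t^2)^{-1}$. Fourier inversion gives the first claim. The upper bound follows from (4) and $\mathbb E\zeta^2=2\sigma^2$.

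As a convolution of Laplace densities, $f$ is even and log-concave, so it is nonincreasing on $[0,\infty)$. By Chebyshev's inequality, $\mathbb P(\sigma/2<|\zeta|\le3\sigma)\ge1-\frac12-\frac29=\frac5{18}$. Hence $f(\sigma/2)\ge1/(18\sigma)$ and $\mathbb E\rho(\zeta)\ge J/(9\sigma)$, where $J=\int_0^{\sigma/2}\rho$. For $0\le h\le\sigma/2$, integrating $\rho(h)\le\rho(g)+\rho(h-g)$ over $g\in[0,\sigma/2]$ gives $\rho(h)\le6J/\sigma$. So $\rho^*(\sigma)\le12J/\sigma$. □

The next lemma takes the place of the Hilbert space estimate from [1].

**Lemma 2.** *Let $s<m$ and $a,c\ge0$. If $\|x_n-x_{n'}\|\le a+c|t_n-t_{n'}|$ for $s\le n,n'\le m$, then $v_{m-1}\le a/\sigma(s,m)+c$.*

**Proof:** Put $\gamma=\gamma_{m-1}$. Start $(Y,Y')$ at $(m,m-1)$ and stop when the chains meet or $Y'$ reaches $s$. Until then $Y\ge Y'$. If $q$ is the probability that they have not met, (3) gives $\gamma v_{m-1}\le aq+c\gamma$.

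Let $\Gamma,\Gamma'$ be the times at which the unstopped chains reach $s$. After a meeting, each chain is equally likely to arrive first. Otherwise $\Gamma>\Gamma'$. Since $\Gamma-\Gamma'=\zeta(s,m-1)+\gamma W_{m-1}$, symmetry gives
$$q=2\mathbb P(\Gamma>\Gamma')-1=\mathbb E e^{-|\zeta(s,m-1)|/\gamma}=2\gamma f(0),$$
where $f$ is the density of $\zeta(s,m)$. Now apply Lemma 1. □

For a finite proximal sequence of length $L=\sum\|x_n-x_{n+1}\|$ and diameter $D$, define
$$T(v):=\sum_{v_n>v}\gamma_n,\qquad S(v):=\Big(\sum_{v_n>v}\gamma_n^2\Big)^{1/2}\qquad(v>0).$$
Both sums run over an initial segment. Together with Lemma 2, this gives
$$L=\int_0^\infty T(v)\,dv,\qquad T(v)\le\kappa S(v),\qquad vS(v)\le D.\tag{5}$$

**Theorem 3** ([12, Theorem 3.1]). *For every finite dimensional normed space $Z$ there is a constant $c_Z$ with the following property. If $z_1,\dots,z_r\in Z$ is self-contracted, i.e. $\|z_i-z_m\|\le\|z_l-z_m\|$ for $l\le i\le m$, then $\sum_{i<r}\|z_i-z_{i+1}\|\le c_Z\|z_1-z_r\|$.*

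**Proposition 4.** *Let $\dim X<\infty$ and $0<\theta<1$. For a finite proximal sequence and $j\in\mathbb Z$, let $\Lambda_j=\{n:\theta^{j+1}<v_n\le\theta^j\}$. Let $D_j$ be the diameter of $\{x_n,x_{n+1}:n\in\Lambda_j\}$, or $0$ if $\Lambda_j$ is empty. Then*
$$\sum_jD_j\le B_X(D+\theta L),$$
*where $B_X$ depends only on $X$.*

**Proof:** The nonempty $\Lambda_j$ are consecutive intervals of indices. List them in order as $I_1,I_2,\dots$, and let $P_1,P_2,\dots$ be the corresponding sets of points. Fix a residue class modulo 3. From the sets $P_k$ with $k$ in this class, choose successively points $z_i=x_{n_i}$, with $n_i\in I_k\cup(I_k+1)$. Each point after the first can be chosen at distance at least $\frac12\operatorname{diam}P_k$ from its predecessor.

Let $i<m$ and $n<n_i$. At least one whole interval $I_k$ lies strictly between $n$ and $n_m-1$, so $v_{n_m-1}\le\theta v_n$. By (1),
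$$\|x_{n+1}-z_m\|\le\|x_n-z_m\|+\theta\|x_n-x_{n+1}\|.$$
Put $\ell_i=\sum_{n<n_i}\|x_n-x_{n+1}\|$. Summation gives $\|z_i-z_m\|\le\|z_l-z_m\|+\theta(\ell_i-\ell_l)$ for $l\le i<m$. Therefore the points $(z_i,\theta\ell_i)$ are self-contracted in $Z=X\oplus_1\mathbb R$. By Theorem 3, the diameters in this residue class sum to at most $D+2c_Z(D+\theta L)$. Add the three classes. □

We next show that a trajectory of long duration is almost stationary somewhere, and that this part controls all later distances at short time lags. Let $x(t)$ be the piecewise affine curve with $x(t_n)=x_n$. We identify step $n$ with $[t_n,t_{n+1}]$. Constants in $O(\cdot)$ are absolute.

**Lemma 5.** *Let $R$ be sufficiently large. Let $x_0,\dots,x_N$ be proximal, with diameter at most $1$, all $v_n\le1$, and $\sigma(0,N)\le R$. Every subinterval of $[0,t_N]$ of length $R^{29}$ contains an interval $I=[t_s-2R^3,t_s+2R^3]$ for which there is a $2$-Lipschitz gauge $\rho\le1$ such that:*

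*(i) the steps meeting $I$ satisfy $\sum\gamma_n^2\le R^{-12}$;*

*(ii) $\|x(t)-x(t')\|=\rho(t-t')+O(1/R)$ for $t,t'\in I$;*

*(iii) if $n,n'\ge s$ and $|t_n-t_{n'}|\le2R^2$, then*
$$\|x_n-x_{n'}\|\le\mathbb E\rho(\Gamma-\Gamma')+O(1/R),$$
*where $\Gamma=\sum_{s\le i<n}\gamma_iW_i$ and $\Gamma'=\sum_{s\le i<n'}\gamma_iW_i'$.*

**Proof:** The given interval contains at least $R^{17}$ nonoverlapping intervals of length $R^{11}$, and each step meets at most two of them. So for one of them, $P$, the steps meeting $P$ satisfy $\sum\gamma_n^2\le\delta^2$, where $\delta:=R^{-6}$. The curve $x$ is 1-Lipschitz. Put $g_t(h)=\|x(t+h)-x(t)\|$. We claim that
$$g_{t'}(h)\le g_t(h)+7\delta\qquad(t\le t',\ h\ge0,\ t,t'+h\in P).\tag{6}$$
Round $t,t',t+h,t'+h$ down to grid points $t_i,t_n,t_{i'},t_{n'}$. Start the chains at $(n,n')$ and stop when $Y=i$ or $Y'=i'$. At that moment,
$$\|x_Y-x_{Y'}\|\le\|x_i-x_{i'}\|+|Z|,\qquad Z:=(t_Y-t_i)-(t_{Y'}-t_{i'}).$$
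The martingale $Z$ starts with absolute value at most $2\delta$, and its squared jumps sum to at most $2\delta^2$. Thus $\mathbb E|Z|\le3\delta$. Now (3) and the four rounding errors give (6).

The function $t\mapsto\int_0^{R^4}g_t(h)\,dh$ has values in $[0,R^4]$. Among the first $\lceil R^6\rceil$ consecutive subintervals of $P$ of length $R^4$, there is therefore one, $J=[a,a+R^4]$, across which it drops by at most $R^{-2}$. On $[0,R^4]$, the function $g_a-g_{a+R^4}+7\delta$ is nonnegative and 2-Lipschitz, with integral at most $8R^{-2}$. Its maximum is consequently at most $6/R$. By (6),
$$|g_t(h)-g_a(h)|\le6/R\qquad(t\in J,\ 0\le h\le R^4).$$

Let $y$ be the $R^4$-periodic extension of $x|_{[a,a+R^4)}$ and define
$$\rho(h):=R^{-4}\int_J\|y(t+h)-y(t)\|\,dt.$$
This is a gauge bounded by 1. It is 2-Lipschitz because $y$ has variation at most $R^4+1$ per period. For $0\le h\le4R^3$, the integrand equals $g_t(h)$ outside a set of length $h$, so $\rho(h)=g_a(h)+O(1/R)$. Choose $t_s$ within $\delta$ of the midpoint of $J$. Then $I\subseteq J$, and (i) and (ii) hold.

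For (iii), start the chains at $(n,n')$. They reach $s$ at times $\Gamma,\Gamma'$. By Chebyshev's inequality, $|\Gamma-\Gamma'|\le R^3$ outside an event of probability $O(R^{-2})$. By (i) and Kolmogorov's inequality, outside an event of probability $O(R^{-10})$, each chain travels from $s$ to $k$ in a time within $1/R$ of $t_s-t_k$, simultaneously for all $k\le s$ with $t_k\in I$.

Outside these events, at time $\max\{\Gamma,\Gamma'\}$ one chain is at $s$ and the other is at a state $k>0$ with $t_s-t_k=|\Gamma-\Gamma'|+O(1/R)$. Stop at that time, or earlier if a chain reaches 0. Now (3) and (ii) give (iii), since distances on the exceptional events are at most 1. □

In the next proposition, (5) alone would give the bound $KD\log R$.

**Proposition 6.** *For each $d$ there are $R_d,C_d$ such that the following holds. Let $R\ge R_d$, $K=R^{30}$ and $V>0$. For every finite proximal sequence of diameter $D$ in a $d$-dimensional normed space,*
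$$\int_GT(v)\,dv\le C_dKD,\qquad G:=\{v\in(V/R,V]:T(v)\le KS(v)\}.$$

**Proof:** The case $D=0$ is trivial. By rescaling space and time we may assume $D=V=1$. Let $\mu$ be the measure $dv/v$ and put $G_\varepsilon=\{v\in G:vT(v)\ge\varepsilon K\}$. By (5),
$$\int_GT(v)\,dv=K\int_0^1\mu(G_\varepsilon)\,d\varepsilon.$$
The range $\varepsilon<1/\log R$ contributes at most 1 to the last integral, and $G_\varepsilon$ decreases with $\varepsilon$. It thus suffices to show that
$$\mu(G_\varepsilon)\le C_d'\log^{4d+2}(1/\varepsilon)\qquad(1/\log R\le\varepsilon\le1/30).\tag{7}$$
Fix such an $\varepsilon$. By enlarging $R_d$, all errors $O(1/R)$ below become smaller than $\varepsilon^3$ times any prescribed positive constant depending on $d$.

*Step 1: a sequence of gauges.* Suppose that $\lambda_0,\dots,\lambda_{2p+1}\in G_\varepsilon$ satisfy $\lambda_i\le\varepsilon^3\lambda_{i-1}$. We will bound $p$. Let $N_i=\#\{n:v_n>\lambda_i\}$. Then
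$$\varepsilon K\le\lambda_it_{N_i}\le K,\qquad\varepsilon\le\lambda_i\sigma(0,N_i)\le1,$$
and hence
$$t_{N_i}-t_{N_{i-1}}\ge\varepsilon K/2\ge R^{29},\qquad\sigma(N_{i-1},N_i)\ge\varepsilon/(2\lambda_i).\tag{8}$$
Lemma 5 applies to the segment $x_{N_0},\dots,x_{N_{2p+1}}$. For $0\le j\le p$, it provides an interval $I_j\subseteq[t_{N_{2j}},t_{N_{2j+1}}]$ with centre $t_{s_j}$, and a gauge $\rho_j$. For $j<m$ put
$$\sigma_{j,m}=\sigma(s_j,s_m),\qquad\zeta_{j,m}=\zeta(s_j,s_m),\qquad\varphi(j,m)=\mathbb E\rho_j(\zeta_{j,m}).$$
We have $\sigma_{j,m}\le1/\lambda_{2m+1}\le R$. For $m<p$, (8) gives
$$\sigma_{j,m+1}\ge\varepsilon/(2\lambda_{2m+2})\ge6\sigma_{j,m}/\varepsilon.\tag{9}$$

*Step 2: the gauges are not small.* Let $j<p$, $\sigma=\sigma_{j,j+1}$ and $w=\rho_j^*(\sigma)$. For $N_{2j+1}\le n,n'\le N_{2j+2}$,
$$\|x_n-x_{n'}\|\le3w+O(1/R)+(w/\sigma+R^{-2})|t_n-t_{n'}|.$$
This follows from Lemma 5(iii) and (4) if $|t_n-t_{n'}|\le R^2$, and is trivial otherwise. Apply Lemma 2 and multiply by $\sigma(N_{2j+1},N_{2j+2})\le\sigma\le R$. Since $v_{N_{2j+2}-1}>\lambda_{2j+2}$, (8) yields $\varepsilon/2\le4w+O(1/R)$. With Lemma 1 we obtain, for all $j<m$,
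$$\rho_j^*(\sigma_{j,m})\ge\varepsilon/9,\qquad\varepsilon/1000\le\varphi(j,m)\le1.\tag{10}$$

*Step 3: comparison of the gauges.* Let $j<k<m$ and $\tilde\rho(h)=\mathbb E\rho_j(h+\zeta_{j,k})$. For $0\le h\le R^2$, apply Lemma 5(iii) for $I_j$ with $n'=s_k$ and with $t_n$ obtained by rounding $t_{s_k}+h$ down. By (i) for $I_k$, the variable $\Gamma-\Gamma'$ differs from $h+\zeta_{j,k}$ by at most $2R^{-6}$ in $L^1$. So (ii) for $I_k$ and symmetry give
$$\rho_k(h)\le\tilde\rho(h)+O(1/R)\qquad(|h|\le R^2).$$
Moreover, $\tilde\rho(h)\ge\varphi(j,k)/2$ for all $h$. Indeed, write $\zeta_{j,k}=\xi-\xi'$ with $\xi,\xi'$ independent and identically distributed. For a third copy $\xi''$, take expectations in
$$\rho_j(\xi-\xi'')\le\rho_j(h+\xi-\xi')+\rho_j(h+\xi''-\xi').$$
Since $\varphi(j,m)=\mathbb E\tilde\rho(\zeta_{k,m})$ and $\mathbb P(|\zeta_{k,m}|>R^2)\le2R^{-2}$, we get $\varphi(j,m)\ge\varphi(j,k)/2$ and
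$$\varphi(j,m)\ge\mathbb E\max\{\rho_k(\zeta_{k,m}),\varphi(j,k)/2\}-O(1/R).\tag{11}$$
By (10), this also gives $\varphi(j,m)\ge\varphi(k,m)/2$. Consequently
$$\varphi(j',m')\le4\varphi(j,m)\qquad(j\le j'<m'\le m).\tag{12}$$

Put $\eta=1/(16\cdot648)$, $Q=(1+64/\eta)^d$ and $\eta'=\eta/(32Q)$. We claim that, for $j<k<m$,
$$\varphi(j,m)\le(1+\eta')\varphi(k,m)\ \Longrightarrow\ \varphi(j,k)\le\eta\,\varphi(k,m).\tag{13}$$
Write $\varphi=\varphi(k,m)$. Let $U=x(t_{s_k}+\xi)$, where $\xi=\sum_{s_k\le n<s_m}\gamma_n(W_n-1)$ is replaced by 0 if its absolute value exceeds $R^2$. Define $U'$ likewise from $(W_n')$. By Lemma 5(ii), $\|U-U'\|$ and $\rho_k(\zeta_{k,m})$ differ by $O(1/R)$ in $L^1$.

In particular $\mathbb E\|U-U'\|\le2\varphi$, so some ball of radius $4\varphi$ contains $U$ with probability at least $1/2$. By the usual volume estimate, this ball can be partitioned into at most $Q$ sets of diameter at most $\eta\varphi/4$. The Cauchy–Schwarz inequality gives
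$$\mathbb P(\|U-U'\|\le\eta\varphi/4)\ge1/(4Q).$$
If $\varphi(j,k)>\eta\varphi$, then (11) yields
$$\varphi(j,m)\ge\varphi+\eta\varphi/(16Q)-O(1/R)>(1+\eta')\varphi.$$
This proves (13).

*Step 4: a gauge has few jumps in scale.* A *$q$-ladder* is a sequence of indices $j<m_0<\dots<m_q$ with
$$\varphi(j,m_{l+1})\ge648\,\varphi(j,m_l+1)\qquad(0\le l<q).$$
We show that $q\le4d$.

Write $\rho=\rho_j$, $r=\varepsilon^3$ and $\tau_l=2\sigma_{j,m_l}$. Call $H\subseteq\mathbb R$ *separated* if $\rho(h-h')\ge r$ for all distinct $h,h'\in H$. Fix $l<q$ and define
$$F(h)=\inf_{g\in\mathbb R}\big(\rho(h-g)+r|g|/\tau_l\big).$$
Then $F(0)=0$ and
$$|F(h)-F(h')|\le\min\{\rho(h-h'),\ r|h-h'|/\tau_l\}.\tag{14}$$
Let $h^*$ maximize $\rho$ on $[0,\sigma_{j,m_{l+1}}]$. By Lemma 1 and the ladder inequality, $\rho(h^*)\ge2\rho^*(\sigma_{j,m_l+1})$. If $|g|\le\sigma_{j,m_l+1}$, then (10) gives $\rho(h^*-g)\ge\varepsilon/9\ge3r/\varepsilon$. For all other $g$, (9) gives $r|g|/\tau_l\ge3r/\varepsilon$. Thus $F(h^*)\ge3r/\varepsilon$.

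By continuity there are $h_i\in[0,h^*]$ with $F(h_i)=3ri$ for all integers $0\le i\le1/\varepsilon$. Let $H\subseteq[0,\tau_l]$ be separated. By (14), $F$ stays within $r$ of $3ri$ on $h_i+H$. So these translates are disjoint and, by (14) again, their union is separated. The union lies in $[0,\tau_{l+1}]$ and has at least $|H|/\varepsilon$ elements.

By induction, $[0,\tau_q]\subseteq[0,2R]$ contains a separated set with at least $\varepsilon^{-q}$ elements. By Lemma 5(ii), the corresponding points $x(t_{s_j}+h)$ have mutual distances at least $r/2$. They lie in a ball of radius 1, so
$$\varepsilon^{-q}\le(1+4/r)^d\le\varepsilon^{-4d}.$$

*Step 5: long sequences contain ladders.* Cover $[\varepsilon/1000,1]$ by $M\le C_d''\log(1/\varepsilon)$ intervals of the form $[a,(1+\eta')a]$. Put $n_0=1$ and $n_{q+1}=M(n_q+1)+1$. We show that every index interval $[i,m]\subseteq[0,p]$ with $m-i\ge n_q$ contains a $q$-ladder.

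This is clear for $q=0$. Let $m-i\ge n_{q+1}$. The $M+1$ indices $i+l(n_q+1)$, $0\le l\le M$, are all less than $m$. Two of them, $k<k'$, satisfy $\varphi(k,m)\le(1+\eta')\varphi(k',m)$. By induction, $[k,k'-1]$ contains a $q$-ladder $j<m_0<\dots<m_q$. By (12) and (13),
$$\varphi(j,m_q+1)\le4\varphi(k,k')\le4\eta\,\varphi(k',m)\le16\eta\,\varphi(j,m).$$
So $m_{q+1}:=m$ extends the ladder.

Step 4 now implies $p<n_{4d+1}$. A maximal subset of $G_\varepsilon$ whose logarithms are at least $3\log(1/\varepsilon)$ apart therefore has at most $2n_{4d+1}+1$ elements. Hence $\mu(G_\varepsilon)\le6(2n_{4d+1}+1)\log(1/\varepsilon)$, which proves (7). □

**Theorem 7.** *For every finite dimensional normed space $X$ there is a constant $C_X$ such that every bounded proximal sequence of an accretive operator in $X$ with $\kappa<\infty$ satisfies*
$$\sum_n\|x_n-x_{n+1}\|\le C_X\,\kappa\,\operatorname{diam}\{x_n\}.$$
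*In particular, if $0\in Ap$, the length is at most $2C_X\kappa\|x_0-p\|$.*

**Proof:** It suffices to treat finite sequences. Let $d=\dim X$ and put
$$K=\max\{2\kappa,\ R_d^{30},\ 240C_dB_X+2\},\qquad R=K^{1/30},\qquad\theta=K^{-2}.$$
We use the notation of Proposition 4. Let $T_j,S_j$ be the functions $T,S$ of the segment with steps in $\Lambda_{j-1}\cup\Lambda_j$. This segment has diameter at most $D_{j-1}+D_j$.

Let $v\in(\theta^{j+1},\theta^j]$. The steps with $v_n>\theta^{j-1}$ have total duration $E\le T(v/\theta)$, and
$$T_j(v)+E=T(v)\le\kappa S(v)\le\kappa S_j(v)+\kappa E.$$
If $T_j(v)>KS_j(v)$, it follows that $T(v)\le T(v)/2+\kappa E$. In either case, therefore,
$$T(v)\le T_j(v)\mathbf 1_{\{T_j(v)\le KS_j(v)\}}+KT(v/\theta).$$
The interval $(\theta^{j+1},\theta^j]$ is the union of 60 intervals of the form $(V/R,V]$. Integrate, sum over $j$, and apply Propositions 6 and 4:
$$L\le120C_dK\sum_jD_j+K\theta L\le120C_dB_XKD+\frac{120C_dB_X+1}{K}L.$$
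The coefficient of $L$ on the right is at most $1/2$. Since $\kappa\ge1$, $K$ is at most a constant depending on $X$ times $\kappa$. □

We turn to lower bounds. A sequence has $F$ *$\varepsilon$-fluctuations* if there are $i_1<j_1\le i_2<\dots\le i_F<j_F$ with $\|x_{i_l}-x_{j_l}\|>\varepsilon$ for all $l$. We identify the Euclidean plane with $\mathbb C$.

**Proposition 8.** *For all positive step sizes and all $N\ge1$, there is a linear monotone operator on $\mathbb C$ whose proximal sequence $x_0=1,x_1,\dots,x_N$ has length at least $e^{-1/2}t_N/\sigma(0,N)$ and at least $\lfloor t_N/(3\sigma(0,N))\rfloor$ many $\frac12$-fluctuations.*

**Proof:** Let $\sigma=\sigma(0,N)$ and $Az=iz/\sigma$. Then $x_{n+1}=x_n/(1+i\gamma_n/\sigma)$, so $|x_n|\ge e^{-1/2}$ for $n\le N$. The length bound follows from $|x_n-x_{n+1}|=\gamma_n|x_{n+1}|/\sigma$.

Step $n$ turns clockwise through the angle $\arctan(\gamma_n/\sigma)\in[\pi\gamma_n/(4\sigma),\pi/4]$. Group the steps greedily into blocks with total angle in $[\pi/2,3\pi/4)$. There are at least $\lfloor t_N/(3\sigma)\rfloor$ complete blocks, and the endpoints of each are at least $\sqrt{2/e}>1/2$ apart. □

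Thus, if a finite dimensional space $X$ contains a Euclidean plane isometrically, then for **every** step sequence
$$e^{-1/2}\kappa\ \le\ \sup\sum_n\|x_n-x_{n+1}\|\ \le\ 2C_X\kappa.$$
The supremum is over all proximal sequences of accretive operators in $X$ that start within distance 1 of a zero. For $\kappa=\infty$ a single operator suffices, and it can be chosen to have the uniform accretivity required in [9, Theorem 10].

**Theorem 9.** *If $\kappa=\infty$, there is a Lipschitz, $C^\infty$, monotone operator $A:\mathbb C\to\mathbb C$ with unique zero $0$ such that every proximal sequence with $x_0\ne0$ has infinite length. Moreover, $A$ is uniformly accretive at zero, i.e. $\inf_{a\le|z|\le a'}\langle Az,z\rangle>0$ for $0<a\le a'$.*

**Proof:** The inverse of the monotone operator $u\mapsto-iu+\partial|\cdot|(u)$ is
$$B_0(z)=\frac{sz}{1-is},\qquad s=\sqrt{\max\{|z|^2-1,0\}}.$$
It vanishes on the closed unit disc and satisfies $|B_0(z)-iz|\le1$. Let $B_1$ be its convolution with an even smooth probability density supported in $|z|\le1/2$, and put $B(z)=2B_1(z/2)$. Then $B$ is monotone, vanishes on the closed unit disc, satisfies $|B(z)-iz|\le2$, and has bounded derivatives of every positive order.

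Put $r_0=1$, $k_j=j/r_{j-1}$ and $r_j=r_{j-1}^2/(20j)$ for $j\ge1$. Since $\kappa=\infty$, we have $t_n\to\infty$. So, with $\omega_0=1$, we can choose $N_j$ such that
$$t_{N_j}/\sigma(0,N_j)\ge k_j,\qquad\omega_j:=k_j/t_{N_j}\le\min\{r_j^j,\omega_{j-1}/2\}.$$
Define
$$Az=\sum_{j\ge1}(\omega_j-\omega_{j+1})\,r_jB(z/r_j).$$
The derivatives of each positive order converge uniformly. Hence $A$ is smooth, Lipschitz and monotone, with $A0=0$. Also
$$|Az-i\omega_jz|\le2\omega_jr_j\qquad(|z|\le r_{j-1}).\tag{15}$$

For $|z|\ge r:=r_{j-1}/2$, take $y=-irz/|z|$. Monotonicity and (15) give
$$|Az||z-y|\ge\langle Ay,z-y\rangle\ge\omega_jr|z|-2\omega_jr_j|z-y|.$$
Since $|z-y|\le2|z|$ and $r_j\le r_{j-1}/20$,
$$|Az|\ge\omega_jr_{j-1}/8\qquad(|z|\ge r_{j-1}/2).\tag{16}$$
So 0 is the only zero. Testing monotonicity of $B$ against the unit disc gives $\langle Bz,z\rangle\ge|Bz|$. Therefore $\langle Az,z\rangle>0$ for $z\ne0$, and compactness gives uniform accretivity at zero.

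Let $r_{j-1}\le|x_0|$ and $N=N_j$. The sequence $(|x_n|)$ is nonincreasing, and we claim that $|x_N|\ge r_{j-1}/2$. We may assume $|x_N|<r_{j-1}$. Let $m$ be the last index with $|x_m|\ge r_{j-1}$. For $m\le n<N$, (15) gives
$$|x_n|\le(1+\gamma_n^2\omega_j^2)^{1/2}|x_{n+1}|+2\gamma_n\omega_jr_j.$$
As $\omega_j\sigma(0,N)\le1$, we obtain
$$r_{j-1}\le e^{1/2}(|x_N|+2k_jr_j)=e^{1/2}(|x_N|+r_{j-1}/10),$$
which proves the claim. By (16), the first $N$ steps have length at least $t_N\omega_jr_{j-1}/8=j/8$. Let $j\to\infty$. □

**Remark 10.** Compactness cannot replace finite dimension in Theorem 7 (compare [12, Example 3.5]). Suppose $\sum\gamma_n=\infty$. On $\ell^2$ take $Ae_k=a_ke_k$ and $x_0=(1/k)_{k\ge1}$. Starting from $m_1=0$, choose $a_k\in(0,1]$ so small that coordinate $k$ retains at least $3/4$ of its initial value at step $m_k$. Then choose $m_{k+1}$ so that it retains at most $1/4$ at that step. The sequence stays in the Hilbert cube, but its length is at least $\sum1/(2k)=\infty$.

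Compactness does suffice for a fluctuation bound.

**Theorem 11.** *Let $X$ be any normed space and let $(x_n)$ be proximal, with $\kappa<\infty$, $0\in Ap$ and $b\ge\|x_0-p\|$. Suppose that $(x_n)$ lies in a set with modulus of total boundedness $\alpha$, meaning that among any $\alpha(k)+1$ of its points two are within $1/(k+1)$. Then the number of $1/(k+1)$-fluctuations is at most*
$$F:=\big(1+\lceil E\log(3E)\rceil\big)\,\alpha(3k+2),\qquad E:=\max\{1,2\kappa b(k+1)\}.$$
*Consequently, for every $g:\mathbb N\to\mathbb N$ and $\tilde g(n):=n+g(n)$,*
$$\exists n\le\tilde g^{(F)}(0)\ \forall i,j\in[n,n+g(n)]\quad\|x_i-x_j\|\le\frac1{k+1}.$$

**Proof:** Put $\varepsilon=1/(k+1)$ and $q=\lceil E\log(3E)\rceil$. Lemma 2 gives $v_n\le2\kappa b/t_{n+1}\le E\varepsilon/t_{n+1}$. Hence
$$\|x_i-x_j\|\le E\varepsilon\log(t_j/t_i)\qquad(1\le i<j).$$
Consider fluctuations $(i_l,j_l)$, and let $m=i_{l'}$ with $l'\ge l+q+1$. At least $q$ fluctuations lie between $j_l$ and $m$, so $t_m\ge e^{q/E}t_{j_l}\ge3Et_{j_l}$. By (1),
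$$\|x_{j_l}-x_m\|\le\|x_{i_l}-x_m\|+t_{j_l}v_{m-1}\le\|x_{i_l}-x_m\|+\varepsilon/3.$$
Since $\|x_{i_l}-x_{j_l}\|>\varepsilon$, it follows that $\|x_{i_l}-x_m\|>\varepsilon/3$. So the starting points of every $(q+1)$-th fluctuation are pairwise more than $\varepsilon/3$ apart, and there are at most $\alpha(3k+2)$ of them.

Finally, one of the $F+1$ intervals $[\tilde g^{(l)}(0),\tilde g^{(l+1)}(0)]$, $0\le l\le F$, contains no fluctuation. □

In finite dimension, Theorem 7 allows one to take $F=\lfloor2C_X\kappa b(k+1)\rfloor$ instead.

**Corollary 12.** *For a sequence of positive step sizes, the following are equivalent:*

*(i) $\kappa<\infty$;*

*(ii) $\sup_{n\ge1} t_n/\max_{i<n}\gamma_i<\infty$;*

*(iii) every bounded proximal sequence in every finite dimensional normed space has finite length;*

*(iv) for proximal sequences in arbitrary normed spaces, with $p,b,\alpha$ as in Theorem 11, the number of $1/(k+1)$-fluctuations has a bound depending only on $(\gamma_n),b,\alpha,k$.*

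*The equivalence persists if (iii) and (iv) are restricted to smooth Lipschitz monotone operators on the Euclidean plane.*

**Proof:** With $M_n=\max_{i<n}\gamma_i$ we have $M_n^2\le\sigma(0,n)^2\le M_nt_n$, so (i) and (ii) are equivalent. Theorems 7 and 11 show that (i) implies (iii) and (iv). If (i) fails, Theorem 9 refutes (iii), and Proposition 8 refutes (iv) with $b=k=1$ and a modulus $\alpha$ for the unit disc. □

## References

[1] Brézis, H., Lions, P.-L., Produits infinis de résolvantes. Israel J. Math. **29**, pp. 329-345 (1978).

[2] Cominetti, R., Soto, J.A., Vaisman, J., On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, pp. 757-772 (2014).

[3] Crandall, M.G., Liggett, T.M., Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math. **93**, pp. 265-298 (1971).

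[4] Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A., Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, pp. 1211-1239 (2015).

[5] Daniilidis, A., Deville, R., Durand-Cartagena, E., Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637 (2018).

[6] Durrett, R., *Probability: Theory and Examples*, 5th edition, Cambridge University Press, 2019.

[7] Gu, G., Yang, J., Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495 (2019).

[8] Kobayashi, Y., Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan **27**, pp. 640-665 (1975).

[9] Kohlenbach, U., Quantitative results on the Proximal Point Algorithm in uniformly convex Banach spaces. Version of April 9, 2020.

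[10] Kohlenbach, U., Leuştean, L., Nicolae, A., Quantitative results on Fejér monotone sequences. Commun. Contemp. Math. **20** (2018).

[11] Kohlenbach, U., Safarik, P., Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Logic **165**, pp. 266-304 (2014).

[12] Stepanov, E., Teplitskaya, Y., Self-contracted curves have finite length. J. London Math. Soc. **96**, pp. 455-481 (2017). arXiv:1707.04922.
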